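\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\ep}{\epsilon}
\newcommand{\adv}{\mathsf{Adv}}
\newcommand{\ch}{\mathsf{choice}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ex}{\mathbb{E}}

\title{Policy Iteration under Local Perturbations:\\ One Counter versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothed lower bounds of Christ and Yannakakis for Policy Iteration keep every zero transition probability equal to zero. We ask what happens when the noise may also create transitions, but only between nearby states. For reachability MDPs with a fixed number of control states and with counters of range $n$, the answer depends on the number of counters. With one counter, random local noise of any constant size makes Howard's algorithm find an exactly optimal policy in $O(n)$ expected iterations, although the horizon can be exponential. This is tight, and it fails if zeros are preserved. With two counters, the algorithm can need $2^{\Omega(n^{1/3})}$ iterations under every local perturbation of a fixed constant size.
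\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{Markov Decision Process} (MDP) describes an agent who steers a random process by selecting an action at each state. Under the \emph{reachability} criterion, the agent maximizes the probability of ending in a target state. The standard solution method is \emph{Policy Iteration} (PI), which evaluates a policy, switches states to better actions, and repeats. In \emph{Howard's PI} \cite{Howard}, also called \emph{Greedy PI}, all states switch at once to their best actions.

PI is slow in the worst case. This was shown for several single-switch rules by Melekopoglou and Condon \cite{MC}, and for Greedy PI by Fearnley \cite{Fearnley}, building on Friedmann \cite{Friedmann}. Zhong and Ye \cite{ZY} recently proved an exponential bound even for deterministic MDPs. The general polynomial bounds for Greedy PI \cite{Ye,HMZ,Scherrer} need a polynomial \emph{horizon}, that is, a polynomial bound on the effective duration of the process.

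Christ and Yannakakis \cite{CY} showed that smoothed analysis \cite{ST} does not by itself remove the bad instances. They built total reward MDPs with $N$ states on which Greedy PI takes $2^{\Omega(N^{1/3})}$ iterations under all perturbations of size $1/N$. The positive smoothed results obtained since then \cite{LS24,LS26,ACL} are for deterministic games with perturbed rewards, and for algorithms designed for that setting.

Two models of noise are contrasted in \cite{CY}. In the \emph{structured} model, where their bounds hold, zero probabilities stay zero, so deterministic actions suffer no noise at all. In the \emph{full} model every transition appears. As they explain, this destroys the problem: every state can then jump straight to a sink.

Many MDPs have a geometry that suggests a third model. A robot may slip into an adjacent cell, but it does not land across the room. A queue may gain a job that the model did not foresee, but it does not empty in one step. We therefore consider \emph{local} perturbations, which affect all transitions between neighboring states, including those of probability zero, and no others. Such noise can leave the horizon exponential. \emph{Is local noise enough to make Policy Iteration fast?} We know of no earlier work on this question.

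\subsection{Our Results}

We study MDPs whose states consist of a control state and $d$ counters with values in $\{0,\dots,n\}$. The process stops when all counters are zero, and the payoff depends on the control state at that moment. For $d=1$ this is a bounded version, with counter-dependent probabilities, of the selective termination problem for one-counter MDPs \cite{BBEKW}. For $d=2$ it is a gridworld. With constant noise, and constantly many control states and actions per state, the smoothed number of iterations of Greedy PI is as follows.

\begin{center}
\begin{tabular}{l|cc}
 & structured noise & local noise\\ \hline
\rule{0pt}{2.8ex}one counter & $2^{\Omega(\sqrt n)}$ & $\Theta(n)$\\
two counters & $2^{\Omega(n^{1/3})}$ & $2^{\Omega(n^{1/3})}$
\end{tabular}
\end{center}

Our first main result is the linear upper bound (Theorem~\ref{thm:upper}). It applies, for example, when independent uniform noise from $[\sigma/2,\sigma]$ is added to every local transition probability, for any fixed $\sigma>0$. It counts iterations until exact optimality, from the worst starting policy. To our knowledge, it is the first polynomial smoothed bound for Howard's algorithm on a class of MDPs where the horizon can be exponential. The proof also gives $O(n^2)$ iterations for the Random-Edge rule. The hidden constants are large, and we do not obtain polynomial dependence on $1/\sigma$.

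Our second main result is that this effect is confined to one dimension (Theorem~\ref{thm:two}). With two counters, two control states and at most two actions per state, the lower bound holds for \emph{all} local perturbations of some constant radius. It tolerates changes to every zero between neighbors and to every deterministic action, both of which are left untouched in \cite{CY}.

Two further results show what the upper bound depends on. The zeros must be perturbed, since otherwise one counter already allows superpolynomially many iterations (Theorem~\ref{thm:structured}). The switching rule also matters, since Simple PI remains exponential under local noise (Theorem~\ref{thm:simple}). Our lower bounds use constant perturbations and the reachability criterion, so they also settle the two corresponding questions in the conclusion of \cite{CY}.

\subsection{Outline of proof techniques}

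The upper bound starts from the accounting of \cite{Ye,HMZ}: the loss of a policy is the sum of the regrets of its actions, weighted by expected numbers of visits. The difficulty is that these numbers can differ exponentially between policies. We assign to each counter value a \emph{stake}, equal to the number of visits times the spread of the values just below it, both under an optimal policy. The first factor may grow exponentially, but local noise forces the product to decay geometrically.

The current loss therefore marks a frontier. Mistakes above the frontier hardly matter yet. Mistakes well below it can only be near-ties, which are rare by an isolation argument in the style of \cite{BV}. Up to the frontier, the current policy then has roughly the optimal visit counts, and the frontier advances in constant expected time.

For the lower bound, we first build a binary counter that can be drawn in the plane and still works when crossing wires leak into each other. It combines the sign reversals of \cite{MC} with cycles that close slowly and open at once, an idea from \cite{Friedmann,FHZ}. Low-order bits get shorter delays, as in \cite{Fearnley,CY}, and small probabilities come from a gadget of \cite{CY}. We then embed the drawing in the grid. A single noisy state cannot make a reliable decision, so each decision is replaced by a long segment of states that control a drift. We prove that Greedy PI switches all states of a segment in the same iteration.

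\medskip
\noindent{\bf Organization of the paper.}
Section 2 defines the models. Section 3 proves the upper bound for one counter, and Section 4 the lower bound for two. Section 5 contains the lower bounds for one counter.

\section{Preliminaries}

\begin{defin}
A \emph{$d$-counter MDP} of range $n$ with $w$ control states has state set $\{0,\dots,n\}^d\times\{1,\dots,w\}$. The first component of a state is its \emph{site}. Two states are \emph{neighbors} if their sites have $\ell_1$ distance at most $1$; in particular, a state is its own neighbor. The states at the origin are sinks, each with a payoff in $[0,1]$. Every other state $s$ has between $1$ and $k$ actions, and each action $a$ is a distribution $p(\cdot\mid s,a)$ on the neighbors of $s$.
\end{defin}

A \emph{policy} $\pi$ selects one action at each non-sink state. The \emph{value} $V^\pi(s)$ is the expected payoff from $s$, where a run that never stops pays $0$. Reachability is the case of payoffs in $\{0,1\}$. The \emph{appeal} of $a$ at $s$ is $\sum_t p(t\mid s,a)V^\pi(t)$, and $\adv^\pi(s,a)$ is the appeal minus $V^\pi(s)$. An action is \emph{improving} if $\adv^\pi(s,a)>0$, and a state is \emph{switchable} if it has an improving action.

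An iteration of PI switches a nonempty set of states to improving actions. Greedy PI switches every switchable state to an action of greatest appeal. \emph{Simple PI} switches only the last switchable state in a fixed order. \emph{Random-Edge} makes one uniformly random improving switch.

Call a rule \emph{$\rho$-fair} if in each iteration, conditioned on the past, each switchable state is switched to an action of greatest appeal with probability at least $\rho$. Greedy PI is $1$-fair. With one counter, Random-Edge is $\frac1{wkn}$-fair.

\paragraph{Smoothed model.}
A \emph{local perturbation of radius $\sigma$} replaces each action at $s$ by a distribution on the neighbors of $s$ within total variation distance $\sigma$ of it. The perturbation is \emph{structured} if it preserves all supports. Following \cite{CY}, we prove lower bounds for all perturbations of a given radius.

For the upper bound the perturbation is random. In a \emph{$(\nu,\phi)$-smoothed} instance there is an independent weight $y(s,a,t)\in[\nu,1]$, with density at most $\phi$, for each action $a$ at $s$ and each neighbor $t$ of $s$. The distribution $p(\cdot\mid s,a)$ is proportional to these weights. An adversary fixes the payoffs and the densities, and picks the starting policy after seeing the weights.

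For example, take any $d$-counter MDP, add independent uniform noise from $[\sigma/2,\sigma]$ to each local transition probability, where $\sigma\le1$, and normalize. The result is $(\sigma/4,4/\sigma)$-smoothed. It is also a local perturbation of radius $(2d+1)w\sigma$. Our upper and lower bounds thus apply to the same noise.

\section{A smoothed upper bound for Greedy PI with one counter}

Throughout this section $d=1$, and $C$ denotes constants that depend only on $w,k,\nu$. The \emph{level} $L_i$ is the set of states with counter value $i$. Every action moves to every neighbor with probability at least $\kappa=\nu/(3w)$, so every policy reaches a sink. Put
\[
\theta=\sqrt{1-\kappa},\qquad \Lambda=\kappa^{-(2w+1)},\qquad B=2\Lambda^{w+1}.
\]

Fix $u_0\in L_n$. For a non-sink state $s$, let $x^\pi(s)>0$ be the expected number of visits to $s$ from $u_0$, and let $x_i^\pi=\sum_{s\in L_i}x^\pi(s)$. Counting the steps out of $L_i$ gives
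\begin{equation}\label{eq:spread}
x^\pi(s)\ge\kappa\, x_i^\pi\qquad\text{for every non-sink } s\in L_{i-1}\cup L_i .
\end{equation}
Telescoping $V^\pi$ along a run of another policy $\pi'$ gives the standard identity
\begin{equation}\label{eq:diff}
V^{\pi'}(u_0)-V^\pi(u_0)=\sum_s x^{\pi'}(s)\,\adv^\pi(s,\pi'(s)).
\end{equation}

Let $\pi^*$ be the lexicographically first optimal policy, with values $V^*$ and visit counts $x^*$. The \emph{regret} of an action is $c(s,a)=-\adv^{\pi^*}(s,a)\ge0$. By \eqref{eq:diff}, the \emph{loss} of $\pi$ is
\[
\Phi(\pi):=V^*(u_0)-V^\pi(u_0)=\sum_s x^\pi(s)\,c(s,\pi(s)).
\]
It decreases in every iteration and is zero exactly when $\pi$ is optimal. A \emph{deviation} of $\pi$ is a pair $(s,\pi(s))$ with $\pi(s)\ne\pi^*(s)$.

Let $\omega_i=\max_{L_i}V^*-\min_{L_i}V^*$. A run from above $L_i$ must pass through $L_i$, so all optimal values above $L_i$ lie between this minimum and maximum. The \emph{stake} of level $i$ is
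\[
E_i=x_i^*\,\omega_{i-1}\quad(1\le i\le n),\qquad E_{n+1}=0 .
\]

\subsection{Propositions}

The first proposition is an entrywise perturbation bound of a familiar kind \cite{OC}. What matters here is that all changes above level $i$ together cost only a constant factor.

\begin{proposition}\label{prop:visits}
If $\pi$ and $\pi'$ differ at no more than $q$ states of levels $1,\dots,i$, then $x^\pi(s)\le\Lambda^{q+1}x^{\pi'}(s)$ for all $s\in L_i$.
\end{proposition}

\begin{proof}
Observe each chain only while it is in levels $0,\dots,i$. This preserves the number of visits to $s$. The two observed transition matrices have the same support, their nonzero entries lie in $[\kappa,1]$, and they differ in at most $q+w$ rows. Their initial distributions are equal if $i=n$. Otherwise both are supported on $L_i$ with entries in $[\kappa,1]$, so exchanging them changes the visit count by a factor of at most $\kappa^{-1}$.

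Now exchange the rows one at a time. For the row of a state $v$, write the expected number of visits to $s$ as $G+PQ/h$. Here $G$ counts visits before reaching $v$, $P$ is the probability of reaching $v$, $Q$ counts visits during one excursion from $v$, and $h$ is the probability that the excursion does not return. Neither $G$ nor $P$ depends on the row. Both $Q$ and $h$ are linear in the row with nonnegative coefficients. Each exchange therefore costs a factor of at most $\kappa^{-2}$, and $\kappa^{-2(q+w)-1}\le\Lambda^{q+1}$.
\end{proof}

Next we show that the stakes decay. We use the fact that a walk crossing a strip forgets where it started, which is also basic to the theory of random walks on strips \cite{BG}.

\begin{proposition}\label{prop:decay}
$E_j\le\kappa^{-3}\theta^{2(j-i)}E_i$ for $1\le i\le j\le n$.
\end{proposition}

\begin{proof}
Assume $i<j$, put $l=j-1$, and follow $\pi^*$. A run \emph{succeeds} if it reaches $L_{i-1}$ without being in $L_l$ at any positive time. For $s$ in levels $i-1,\dots,l$, let $h(s)>0$ be the probability of success from $s$. Let $v(s)$ be the expectation, given success, of $V^*$ at the first state reached in $L_{i-1}$.

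For $s\in L_r$ with $i\le r\le l$, we have $h(s)=\sum_{t\in L_{r-1}}P(s,t)h(t)$. Here $P(s,t)\ge\kappa$ is the probability of first entering $L_{r-1}$ at $t$ without having failed, and $\sum_tP(s,t)\le1$. Let $t_0$ maximize $h$ on $L_{r-1}$. Given success, the run enters $L_{r-1}$ at $t_0$ with probability $P(s,t_0)h(t_0)/h(s)\ge\kappa$, whatever $s$ is. So the spread of $v$ on $L_r$ is at most $1-\kappa$ times its spread on $L_{r-1}$. The spread of $v$ on $L_l$ is therefore at most $\theta^{2(j-i)}\omega_{i-1}$.

For $s\in L_l$, stopping at success or failure gives
\[
h(s)\bigl(v(s)-V^*(s)\bigr)=\sum_{t\in L_l}P'(s,t)\bigl(V^*(s)-V^*(t)\bigr),
\]
where $P'(s,t)\ge\kappa$ is the probability of failing at $t$. Let $s^-$ and $s^+$ minimize and maximize $V^*$ on $L_l$. The equation at $s^-$ shows that $v(s^-)\le V^*(s^-)\le V^*(s^+)$. The equation at $s^+$ then gives
\[
\kappa\,\omega_l\le h(s^+)\bigl(v(s^+)-v(s^-)\bigr)\le h(s^+)\,\theta^{2(j-i)}\omega_{i-1}.
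\]

In a run from $u_0$, the successful passages that start at $s^+$ are disjoint in time, and each visits $L_i$. Hence $x^*(s^+)h(s^+)\le x_i^*$. By \eqref{eq:spread}, $x^*(s^+)\ge\kappa x_l^*\ge\kappa^2x_j^*$. Multiplying the last display by $x^*(s^+)$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:tail}
For every policy $\pi$ and every $j<n$, the levels above $j$ contribute at most $x^\pi_{j+1}\omega_j$ to the sum defining $\Phi(\pi)$.
\end{proposition}

\begin{proof}
Consider the maximal time intervals spent above level $j$. Each ends in $L_{j+1}$, so their expected number is at most $x_{j+1}^\pi$. The expected regret in an interval that starts at $s$ telescopes to $V^*(s)$ minus an average of $V^*$ over $L_j$. This is at most $\omega_j$.
\end{proof}

Call a pair $(s,a)$ \emph{$j$-critical} if $s\in L_i$ for some $i\le j$, $a\ne\pi^*(s)$, and
\[
c(s,a)<\theta^{j-i}\omega_{i-1}.
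\]
Let $Z_j$ be the number of $j$-critical pairs.

\begin{proposition}\label{prop:few}
For each $j$ there is a set $U_j$ of at most $C(Z_j+1)$ pairs such that, for every policy $\pi$ with $\Phi(\pi)<BE_j$, all deviations of $\pi$ in levels $1,\dots,j$ belong to $U_j$.
\end{proposition}

\begin{proof}
Suppose $\pi$ has a deviation in these levels that is not $j$-critical, and take one, $(s,a)$, of lowest level $i$. Then $\pi$ has at most $Z_j+w$ deviations in levels $1,\dots,i$. By \eqref{eq:spread} and Propositions \ref{prop:visits} and \ref{prop:decay},
\[
\kappa\Lambda^{-(Z_j+w+1)}\theta^{j-i}E_i\le x^\pi(s)c(s,a)<BE_j\le B\kappa^{-3}\theta^{2(j-i)}E_i .
\]
Thus $E_i>0$ and $j-i\le C(Z_j+1)$. Let $U_j$ consist of the $j$-critical pairs and of all pairs in the levels $i\le j$ that satisfy this inequality.
\end{proof}

Randomness of the instance is used only in the next proposition.

\begin{proposition}\label{prop:moment}
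For every $\Gamma\ge1$ there is $C'=C'(w,k,\nu,\Gamma)$ such that $\Ex[\Gamma^{Z_j}]\le C'\phi^{C'}$ for all $j$.
\end{proposition}

\begin{proof}
Fix a set $F$ of pairs in levels $1,\dots,j$, and write $i(s)$ for the level of $s$. We claim that
\begin{equation}\label{eq:joint}
\Pr[\text{all pairs in $F$ are $j$-critical}]\le\prod_{(s,a)\in F}12w\phi\,\theta^{j-i(s)} .
\end{equation}
On this event $\pi^*$ uses no pair of $F$. So we may assume that deleting $F$ leaves an action at every non-sink state. On the event, $V^*$ equals the optimal value function $V$ of the MDP with $F$ deleted.

Condition on the weights of the actions outside $F$, which determine $V$. Let $(s,a)\in F$ have level $i$, and let $\omega$ be the spread of $V$ on $L_{i-1}$. The event implies
\[
\Bigl|\sum_t y(s,a,t)\bigl(V(s)-V(t)\bigr)\Bigr|<3w\,\theta^{j-i}\omega .
\]
This is impossible if $\omega=0$. Otherwise some $t\in L_{i-1}$ has $|V(s)-V(t)|\ge\omega/2$. Given the other weights, the inequality confines $y(s,a,t)$ to an interval of length at most $12w\theta^{j-i}$. Different pairs of $F$ involve disjoint sets of weights, which proves \eqref{eq:joint}.

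Let $r=\lceil\log\phi/\log(1/\theta)\rceil$, and let $Y$ count the $j$-critical pairs with $j-i(s)\ge r$. Then $Z_j\le wkr+Y$. Summing \eqref{eq:joint} over the sets $F$ of pairs with $j-i(s)\ge r$, we get
\[
\Ex[(1+\Gamma)^Y]=\sum_F\Gamma^{|F|}\Pr[\text{all pairs in $F$ are $j$-critical}]\le\exp\Bigl(\frac{12w^2k\Gamma}{1-\theta}\Bigr).
\]
Finally, $\Gamma^{wkr}$ is bounded by a polynomial in $\phi$.
\end{proof}

\subsection{Main theorem}

\paragraph{Phases.}
A non-optimal policy $\pi$ is in \emph{phase $j$} if $\Phi(\pi)<BE_i$ for all $i\le j$ and $\Phi(\pi)\ge BE_{j+1}$. Since $0<\Phi(\pi)\le\omega_0\le E_1$ and $E_{n+1}=0$, it is in exactly one of the phases $1,\dots,n$.

\begin{lemma}\label{lem:phase}
For any fixed weights, the expected number of iterations that a $\rho$-fair rule spends in phase $j$ is at most $C^{Z_j+1}/\rho$.
\end{lemma}

\begin{proof}
Put $u=|U_j|+1$ and $D=\Lambda^{u+w}$. Call a policy \emph{close} if its deviations in levels $1,\dots,j$ all lie in $U_j$. By Proposition~\ref{prop:visits}, the visit counts of a close policy are within a factor $D$ of $x^*$ in all levels up to $j+1$. By Proposition~\ref{prop:few}, a policy $\pi$ in phase $j$ and its successor $\pi'$ are both close.

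We first show that the loss falls geometrically. Let $\tilde\pi$ agree with $\pi^*$ in levels $1,\dots,j$ and with $\pi$ above them. It is close. By Propositions \ref{prop:visits} and \ref{prop:tail},
\[
\Phi(\tilde\pi)\le\Lambda^{w+1}E_{j+1}\le\Phi(\pi)/2 .
\]
The policies $\pi$ and $\tilde\pi$ differ at fewer than $u$ states, all in levels $1,\dots,j$. By \eqref{eq:diff}, one of these states satisfies $x^{\tilde\pi}(s)\adv^\pi(s,\tilde\pi(s))\ge\Phi(\pi)/(2u)$. With probability at least $\rho$, the rule switches $s$ to an action of greatest appeal. All terms of \eqref{eq:diff} for $\pi'$ are nonnegative, and $x^{\pi'}(s)\ge x^{\tilde\pi}(s)/D^2$. In that case
\begin{equation}\label{eq:progress}
\Phi(\pi')\le\Bigl(1-\frac1{2uD^2}\Bigr)\Phi(\pi).
\end{equation}

Next we restrict the possible losses in the phase. Let $z$ be the largest of $E_{j+1}$ and the numbers $x^*(s)c(s,a)$, taken over the deviations of $\pi$ in levels $1,\dots,j$. Closeness, Proposition~\ref{prop:tail} and the inequality $\Phi(\pi)\ge E_{j+1}$ give
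\[
z/D\le\Phi(\pi)\le uDz .
\]
There are at most $u$ possible values of $z$. So \eqref{eq:progress} occurs $O(u^2D^2\log(uD^2))$ times in phase $j$, and the expected wait for each occurrence is at most $1/\rho$. The lemma follows from $u\le C(Z_j+1)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $w,k,\nu$ there is a constant $C$ such that, on every $(\nu,\phi)$-smoothed one-counter MDP of range $n$, every $\rho$-fair rule reaches an optimal policy within $C\phi^Cn/\rho$ expected iterations. In particular, for fixed $\phi$, Greedy PI takes $O(n)$ and Random-Edge takes $O(n^2)$ expected iterations.
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:phase} over the $n$ phases and apply Proposition~\ref{prop:moment}.
\end{proof}

\section{A smoothed lower bound for Greedy PI with two counters}

We proceed in two stages. Section~\ref{sec:simple} builds a network that counts in binary despite leakage at its crossings. Section~\ref{sec:robust} turns it into a two-counter MDP that tolerates noise everywhere.

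\subsection{Simple construction}\label{sec:simple}

A \emph{network} is a directed graph whose edges are called \emph{wires} and whose nodes are of the five kinds below. A policy selects one outgoing wire at each choice node. Given a policy, an \emph{$\ep$-realization} is any Markov chain on the wires that obeys these rules.
\begin{itemize}
\item A \emph{merge} has two incoming wires, which both lead to its one outgoing wire.
\item A \emph{choice} has one incoming wire, which leads to the selected one of two outgoing wires.
\item A \emph{coin} has one incoming wire, which leads to two outgoing wires with probabilities within $\ep$ of prescribed ones.
\item A \emph{crossing} pairs two incoming wires with two outgoing wires. Each incoming wire leads to its partner with probability at least $1-\ep$, and otherwise to the other outgoing wire.
\item The unique \emph{terminal} has two incoming wires, marked $1$ and $0$. There the chain stops, with a payoff in $[0,1]$ that is within $\ep$ of the mark.
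\end{itemize}
The value of a wire is the expected payoff from it, and we use one symbol for a wire and its value. The notation $a=\ch(b,c)$ means that wire $a$ enters a choice with outgoing wires $b$ and $c$. Similarly, $a=\frac12b+\frac12c$ describes a coin. When several wires lead to the same name, they are joined by merges.

The network has $m$ bits, with bit $1$ the most significant. It consists of three kinds of blocks.

\paragraph{Selector blocks.}
Let $A_1$ and $B_1$ be the wires marked $1$ and $0$. For $i\le m$, block $P_i$ has outgoing wires $A_i,B_i,b_i$ and incoming wires $A_{i+1},B_{i+1},t_i$, with
\[
s_i=\ch(A_i,B_i),\quad o_i=\tfrac12A_i+\tfrac12B_i,\quad t_i=s_i,\quad
A_{i+1}=\tfrac12b_i+\tfrac12o_i,\quad B_{i+1}=\tfrac13s_i+\tfrac23o_i .
\]
We call $s_i$ \emph{selector $i$}. A last block $P_{m+1}$ contains only $s_{m+1}$ and $o_{m+1}$. Its incoming wires are the \emph{clock pair} $\lo=o_{m+1}$ and $\hi=s_{m+1}$.

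\paragraph{Clock blocks.}
Block $Q_i$ has one outgoing clock pair, which enters $Q_{i+1}$, or $P_{m+1}$ if $i=m$. It has an incoming clock pair from the timer $T_i$ and, if $i>1$, another from $Q_{i-1}$. Incoming $\lo$ wires lead to the outgoing $\lo$ wire, and likewise for $\hi$.

\paragraph{Timers.}
Timer $T_i$ has length $\ell=\ell_i=2(m-i)+2$. Its incoming wire is $b_i$. Its outgoing wires are $t_i$ and a clock pair. For $1\le j\le\ell$ and $1\le r\le J$, where $J=O(m)$ is fixed below, put
\[
e_j=\tfrac12e_{j-1}+\tfrac12\hi,\qquad a_j=\ch(e_j,a_{j-1}),\qquad g_r=\tfrac12a_\ell+\tfrac12g_{r+1},
\]
with $e_0=\lo$, $a_0=g_1$, $g_{J+1}=t_i$ and $b_i=a_\ell$. The node $a_j$ is \emph{open} if it selects $e_j$, and \emph{closed} otherwise. The timer is \emph{set} if all its choice nodes are closed.

\paragraph{Drawing.}
A timer can be drawn without crossings in five rows, with indices increasing to the right. From top to bottom, the rows hold the $g_r$, the merges leading to $a_\ell$, the $a_j$, the $e_j$, and the merges leading to $\hi$. Vertical wires join rows 1 and 2, rows 3 and 4, and rows 4 and 5. Row 3 is joined to row 1 around the left end, and row 2 to row 3 at the right end. The wires $t_i,b_i$ attach from above and the clock pair from below.

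Place $T_1,\dots,T_m$ from left to right, with $P_i$ above $T_i$ and $Q_i$ below it. Put $P_{m+1}$ at the right end and the terminal in the upper left corner. The wires between blocks then do not cross. Each selector or clock block has constant size. Draw it in constant area, and insert a crossing node wherever two of its wires cross.

The resulting network is drawn in a grid of height $O(1)$ and width $O(m^2)$. Its nodes are grid points, and its wires are grid paths that meet only at nodes.

Under every policy, each wire has a path to the terminal with $O(m)$ steps, each of probability at least $1/4$ when $\ep\le1/12$. Indeed, a timer is left through $t_i$ or through the clock blocks, and the selector blocks can be traversed without using any $b_i$. Hence
\begin{equation}\label{eq:time}
\text{every $\ep$-realization stops within $2^{O(m)}$ expected steps.}
\end{equation}

Let $I_i$ be the interval with endpoints $A_i$ and $B_i$, and let $\Delta_i$ be its length. Selector $i$ is \emph{right} if it selects the branch toward the larger of $A_i,B_i$, and \emph{wrong} otherwise. Put $\gamma_0=400^{-(m+1)}$.

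\begin{proposition}\label{prop:blocks}
There is an absolute constant $\ep>0$ such that the following hold for every policy and every $\ep$-realization.
\begin{enumerate}
\item[(a)] For $i\le m+1$, we have $\Delta_i\ge20^{-i}$. The two outgoing wires of selector $i$ are ordered like $A_i,B_i$ and differ by at least $\gamma_0$.
\item[(b)] Let $i\le m$. If selector $i$ is right, then $A_{i+1}>B_{i+1}$ exactly when $T_i$ is set. If it is wrong, then $A_{i+1}<B_{i+1}$ exactly when $T_i$ is set.
\item[(c)] In $T_i$, for all $j$, we have $t_i\ge e_j+\gamma_0$ if selector $i$ is right, and $t_i\le e_j-\gamma_0$ if it is wrong.
\item[(d)] In every timer, $e_1,\dots,e_\ell$ is increasing if selector $m+1$ is right, and decreasing if it is wrong. Consecutive terms differ by at least $\gamma_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\Delta_1\ge1-2\ep$, and we argue by induction on $i$. A run from any wire of $P_i$ must use $A_i$ or $B_i$, so all these wires have values in $I_i$. For the same reason, all wires $e_j$ have values in $I_{i+1}$ for every $i\le m$.

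Use the affine coordinate on $I_i$ in which the selected endpoint is $1$ and the other is $0$. It is increasing exactly when selector $i$ is right. Each of the $O(1)$ coins and crossings of $P_i$ introduces an error of at most $\ep$ in this coordinate. For small $\ep$, therefore, the outgoing wires of the selector are within $1/200$ of $1$ and $0$, and
\[
t_i=1,\qquad B_{i+1}=\tfrac23,\qquad A_{i+1}=\tfrac12b_i+\tfrac14
\]
each hold up to an error of $1/200$.

If $T_i$ is set, a run from $b_i$ can leave $T_i$ only through $t_i$. Then $b_i=t_i$, so $A_{i+1}$ is within $1/100$ of $3/4$ and exceeds $B_{i+1}$ by at least $1/20$.

If $T_i$ is not set, $b_i$ equals some $e_j$ and lies in $I_{i+1}$. Suppose $A_{i+1}\ge B_{i+1}-1/20$. Then $b_i\le A_{i+1}+1/20$, which gives $A_{i+1}\le0.56$, a contradiction. So $A_{i+1}<B_{i+1}-1/20$.

In both cases $\Delta_{i+1}\ge\Delta_i/20$, and $t_i$ exceeds all of $I_{i+1}$ by at least $1/5$ in our coordinate. This proves (a)--(c).

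At $P_{m+1}$ the same reasoning gives $\hi-\lo\ge1/3$ in the coordinate on $I_{m+1}$. All values in a clock block lie between those of its outgoing pair. So, for small $\ep$, each incoming pair keeps the sign of $\hi-\lo$ and at least half of its size. In a timer, $e_j-e_{j-1}$ is $\hi-\lo$ times a factor of at least $3^{-j}\ge9^{-m}$. Since $20^{-(m+1)}\cdot\frac13\cdot18^{-m}\ge\gamma_0$, (d) follows.
\end{proof}

Fix such an $\ep\le1/12$. Let $J$ be the least integer with $(2/3)^J\le\gamma_0/2$, and put $\gamma=3^{-J}\gamma_0=2^{-O(m)}$. The coins $g_r$ give
\begin{equation}\label{eq:leak}
a_0=(1-\lambda)a_\ell+\lambda t_i\qquad\text{for some }\lambda\in[3^{-J},\gamma_0/2].
\end{equation}

Write $\pi\to\pi'$ if, in every $\ep$-realization under $\pi$ and at every choice, the wire selected by $\pi'$ is better than the other wire by at least $\gamma$. We use the same notation for a single timer. By Proposition~\ref{prop:blocks}(a), in such a step right selectors stay and wrong selectors switch.

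Let $[q]$ be the timer configuration in which exactly $a_1,\dots,a_q$ are closed. For $q\le\ell-2$, let $[q]'$ be the one in which exactly $a_{q+2},\dots,a_\ell$ are closed.

\begin{proposition}\label{prop:timer}
Timer $T_i$ behaves as follows.
\begin{enumerate}
\item[(a)] If selector $i$ is right, $[\ell]\to[\ell]$. If it is wrong, $[\ell]\to[0]$.
\item[(b)] If selectors $i$ and $m+1$ are right, $[q]\to[q+1]$ for $q<\ell$, and $[q]'\to[1]$.
\item[(c)] If selector $m+1$ is wrong, $[q]\to[q]'$ for $q\le\ell-2$.
\end{enumerate}
\end{proposition}

\begin{proof}
In $[\ell]$ all $a_j$ equal $t_i$, so (a) follows from Proposition~\ref{prop:blocks}(c).

In $[q]$ with $q<\ell$ we have $a_\ell=e_\ell$. The nodes $a_j$ with $j\le q+1$ compare $e_j$ with $a_0$, and the others compare $e_j$ with $e_{j-1}$. In case (b), the $e_j$ increase and \eqref{eq:leak} gives $a_0\ge e_\ell+\gamma$. The first group therefore prefers to be closed and the second to be open. In case (c), the $e_j$ decrease and $a_0\le e_\ell+\gamma_0/2\le e_{\ell-1}-\gamma_0/2$. Both preferences are then reversed.

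In $[q]'$ under the hypothesis of (b), we have $a_\ell=e_{q+1}$, so $a_0\ge e_1+\gamma$ and $a_1$ closes. For $j\ge2$ we have $a_{j-1}=e_{\min(j-1,q+1)}\le e_j-\gamma_0$, so $a_j$ prefers to be open.
\end{proof}

\begin{lemma}\label{lem:count}
There is a sequence of policies $\pi_0\to\pi_1\to\cdots$ with at least $2^m$ steps, each of which changes the policy.
\end{lemma}

\begin{proof}
For $\beta\in\{0,1\}^m$, say that the selectors \emph{match} $\beta$ if selector $1$ selects $A_1$, and selector $j+1$ selects $A_{j+1}$ exactly when $\beta_j=1$. If in addition the set timers are those with $\beta_j=1$, then all selectors are right by Proposition~\ref{prop:blocks}(b).

\emph{Invariant for $\beta$.} The selectors match $\beta$. Timer $T_j$ is set if $\beta_j=1$, and is in $[1]$ otherwise.

Start with the invariant for $0\cdots0$. Suppose it holds for $\beta\ne1\cdots1$, and let $i$ be the largest index with $\beta_i=0$. We apply Proposition~\ref{prop:timer} in three phases.

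\emph{Phase 1.} For $\ell_i-1\ge1$ steps, all selectors are right and all unset timers advance together. Then $T_i$ is set. Each unset $T_j$ has $j<i$ and is in $[\ell_i]$, where $\ell_i\le\ell_j-2$.

\emph{Phase 2.} Selectors $1,\dots,i$ are still right. Now $A_{i+1}>B_{i+1}$, so selector $i+1$ is wrong. Timers $T_{i+1},\dots,T_m$ are set, so Proposition~\ref{prop:blocks}(b) shows in turn that selectors $i+2,\dots,m+1$ are wrong. In one step all wrong selectors switch, the timers after $T_i$ go to $[0]$, and the unset timers before $T_i$ go to $[\ell_i]'$. The other timers stay set. Selectors and set timers now match the binary successor $\beta+1$.

\emph{Phase 3.} All selectors are right again. If there are unset timers, one step takes them all to $[1]$.

The invariant now holds for $\beta+1$. Each of the $2^m-1$ increments takes at least two steps.
\end{proof}

\subsection{Robust construction}\label{sec:robust}

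We use integers $K$ and $R\ge8(K+1)$, both $O(m)$, which are fixed at the end. Magnify the drawing by the factor $R$ and place it in $\{0,\dots,n\}^2$ with the terminal at the origin. This needs range $n=O(m^3)$. We use two control states, and $N=2(n+1)^2$ is the number of states.

The \emph{skeleton} consists of the state with control state $1$ at every site of the drawing, together with the second state at each crossing and at the origin. The two wires entering a crossing, or the terminal, end at different states of that site. The sinks pay the marks of their wires. The unperturbed actions are as follows.
\begin{itemize}
\item The state at a coin moves to the first states of its outgoing wires with the prescribed probabilities.
\item Each state at a crossing moves to the first state of its partner wire with probability $1-\ep/2$, and to that of the other outgoing wire with probability $\ep/2$.
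\item The state $c_0$ at a choice and the first $K+1$ states of each outgoing wire form a path $c_{-K-1},\dots,c_{K+1}$, called a \emph{segment}. Each $c_j$ with $|j|\le K$ has two actions. Action $-$ moves to $c_{j-1}$ with probability $2/3$ and to $c_{j+1}$ with probability $1/3$. Action $+$ exchanges these probabilities.
\item Every other non-sink skeleton state moves deterministically to the next state along the wire.
\item Every state outside the skeleton moves deterministically to a neighbor that is closer to the skeleton in the neighbor graph.
\end{itemize}
A network policy \emph{lifts} to the MDP policy in which all states of each segment push toward the selected wire.

Let $H$ be the undirected graph on the skeleton whose edges are the unperturbed transitions, plus an edge between the two sinks. An edge is \emph{passive} if it is a deterministic transition, and \emph{active} otherwise. The \emph{gadget} of a node consists of its active edges and their endpoints. For a merge, it is the single state at the node. Each wire gives a path of at least $3R/4$ passive edges between two gadgets.

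Two sites of the drawing at $\ell_1$ distance less than $R$ lie on the same magnified grid edge, or on two that share an endpoint. They are thus joined within the drawing by a path of exactly that length. Passing between the two states at a crossing or at the origin costs at most two more edges. Consequently,
\begin{equation}\label{eq:metric}
\text{skeleton states joined by $t$ neighbor steps, $1\le t<R$, are at distance at most $3t$ in $H$.}
\end{equation}

\subsubsection{Propositions}

Fix a local perturbation of radius $\sigma$ and a lifted policy, and let $V$ be its value function in the perturbed MDP. Put
\[
\alpha=\ep/20<1/100,\qquad\eta=4^{-R/4},\qquad\eta'=N\eta .
\]
For an edge $f$ of $H$, let $\nabla_f\le1$ be the absolute difference of $V$ across $f$. For a skeleton state $u$, define the \emph{local scale}
\[
M(u)=\max\Bigl\{\eta,\ \max_f4^{-\dist(u,f)}\nabla_f\Bigr\},
\]
where $\dist(u,f)$ is the distance in $H$ from $u$ to the nearer endpoint of $f$. Note that $M(v)\le4^{\dist(u,v)}M(u)$. We first show that noise is small compared with the local scale.

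\begin{proposition}\label{prop:noise}
If $\sigma$ is a small enough absolute constant, then the appeal of every action at a skeleton state $u$ is within $\alpha M(u)$ of the average of $V$ under the unperturbed action.
\end{proposition}

\begin{proof}
Take the action, and let $\tau\ge1$ be the first time at which the run is again in the skeleton, say at state $X$. Couple each step with a sample of the unperturbed action so that they differ with probability at most $\sigma$. Call the step \emph{faulty} if they differ.

Outside the skeleton, a non-faulty step decreases the distance to the skeleton by one. A faulty step increases it by at most one. So if the first step is faulty and $\tau\ge t\ge2$, then at least $t/2$ of the first $t-1$ steps are faulty. Hence, for all $t\ge1$,
\[
\Pr[\text{the first step is faulty and }\tau\ge t]\le(2\sqrt\sigma)^t .
\]
In particular $\tau$ is almost surely finite, and the appeal equals $\Ex[V(X)]$.

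Let $Y$ be the unperturbed sample for the first step. Then $|V(Y)-V(u)|\le M(u)$, and $X=Y$ unless that step is faulty. We also have $|V(X)-V(u)|\le64^\tau M(u)$. For $\tau<R$ this follows by summing along the path given by \eqref{eq:metric}. For $\tau\ge R$ it follows from $64^\tau\eta\ge1$. Therefore
\[
|\Ex[V(X)]-\Ex[V(Y)]|\le2\sum_{t\ge1}(128\sqrt\sigma)^t\,M(u)\le\alpha M(u).\qedhere
\]
\end{proof}

Fix such a $\sigma$. The \emph{reading} of a wire is the value of $V$ at a middle state of its passive path.

\begin{proposition}\label{prop:wire}
Let $c$ be a state of a gadget. The maximum defining $M(c)$ may be restricted to $\eta$ and the edges of that gadget. If the passive path of a wire has $c$ as an endpoint, then the reading of the wire is within $2\alpha M(c)+\eta'$ of $V(c)$.
\end{proposition}

\begin{proof}
If $f$ is the passive edge leaving $v$, then $\nabla_f\le\alpha M(v)$ by Proposition~\ref{prop:noise}. For every skeleton state $u$, this gives $4^{-\dist(u,f)}\nabla_f\le4\alpha M(u)<M(u)$. So passive edges never attain the maximum. Edges at distance at least $R/4$ contribute at most $\eta$. This proves the first statement.

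Let $v$ be $r$ steps from $c$, between $c$ and the middle of the path. A path in $H$ from $v$ to an active edge either passes through $c$ or has length at least $R/4$. So $M(v)\le\eta+4^{-r}M(c)$. Summing $\nabla_f\le\alpha M(v)$ over this half of the path proves the second statement.
\end{proof}

Put $\zeta=(K+2)\bigl((2/3)^K+\eta\bigr)+3\eta'$. From now on we assume
\begin{equation}\label{eq:eta}
\eta'\le\min\Bigl\{\frac{\ep}{2},\ \frac{3^{-(2K+1)}\gamma}{100K}\Bigr\}.
\end{equation}
The next proposition says that a segment acts as a single reliable decision.

\begin{proposition}\label{prop:segment}
At every choice the following hold.
\begin{enumerate}
\item[(a)] The readings of the incoming wire and the selected outgoing wire differ by at most $\zeta$.
\item[(b)] Suppose the readings of the outgoing wires differ by at least $\gamma/2$. Then at every $c_j$ with $|j|\le K$, the action toward the larger reading has strictly greater appeal than the other action.
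\end{enumerate}
\end{proposition}

\begin{proof}
By symmetry, assume that the segment uses action $-$. Let $D_j=V(c_{j+1})-V(c_j)$ for $-K-1\le j\le K$. Proposition~\ref{prop:noise} gives
\begin{equation}\label{eq:ratio}
|D_j-2D_{j-1}|\le3\alpha M(c_j)\qquad(|j|\le K).
\end{equation}
We claim that
\begin{equation}\label{eq:own}
M(c_j)=\max\{\eta,|D_{j-1}|,|D_j|\}\qquad(|j|\le K).
\end{equation}
Otherwise, by Proposition~\ref{prop:wire}, the maximum is attained at an edge $f$ of the segment whose nearer endpoint is $c_l$ with $l\ne j$. Then $M(c_l)\le4^{|l-j|}M(c_j)=\nabla_f$. By \eqref{eq:ratio} at $l$, the other segment edge $f'$ at $c_l$ has $\nabla_{f'}\ge(1-3\alpha)\nabla_f/2>\nabla_f/4$. Since $f'$ is one step closer to $c_j$, this contradicts maximality.

(a) Equations \eqref{eq:ratio} and \eqref{eq:own} give $|D_{j-1}|\le\frac23\max\{|D_j|,\eta\}$. So $|D_j|\le\zeta_0:=(2/3)^K+\eta$ for $j\le0$. It follows that $|V(c_0)-V(c_{-K-1})|\le(K+1)\zeta_0$, that $M(c_0)\le\zeta_0$, and that $M(c_{-K-1})\le4\zeta_0$. Now apply Proposition~\ref{prop:wire} at $c_0$ and $c_{-K-1}$.

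(b) Let $\Delta$ be the reading on the $+$ side minus the reading on the $-$ side, and let $\mu=\max_j|D_j|$. By Proposition~\ref{prop:wire},
\[
\Bigl|\Delta-\sum_jD_j\Bigr|\le\mu/2+3\eta' .
\]
With \eqref{eq:eta} and $|\Delta|\ge\gamma/2$, this gives $\mu\ge\gamma/(10K)$. The right-hand side is then less than $\mu$.

Whenever one of $|D_{j-1}|,|D_j|$ is at least $\eta$, equations \eqref{eq:ratio} and \eqref{eq:own} force $D_j/D_{j-1}\in[1,3]$. Since $3^{-(2K+1)}\mu\ge\eta$, this propagates from the largest difference to the whole segment. So all $D_j$ have the same sign, which must be the sign of $\Delta$, and $M(c_j)=|D_j|$.

By Proposition~\ref{prop:noise}, the appeal of $+$ minus the appeal of $-$ at $c_j$ is within $2\alpha|D_j|$ of $(D_{j-1}+D_j)/3$. It therefore has the sign of $\Delta$.
\end{proof}

\begin{proposition}\label{prop:realize}
There is an $\ep$-realization, under the network policy that was lifted, whose value equations are each satisfied by the readings up to an additive error $\zeta$.
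\end{proposition}

\begin{proof}
Choices are covered by Proposition~\ref{prop:segment}(a). At a merge, $M=\eta$, so the error is at most $3\eta'$ by Proposition~\ref{prop:wire}. At the terminal, the readings lie in $[0,1]$ and within $2\alpha+\eta'\le\ep$ of the marks. We take them as the payoffs.

At a coin or crossing, let $\Delta$ be the difference of the two outgoing readings. Let $\mu$ be the maximum of $\eta$ and of $\nabla_f$ over the gadget, so that $M\le\mu$ on the gadget. By Proposition~\ref{prop:noise}, each state at the node has value within $\alpha\mu$ of the unperturbed average over its two successors. Together with Proposition~\ref{prop:wire}, this gives $\mu\le|\Delta|+5\alpha\mu+3\eta'$, and so $\mu\le2|\Delta|+6\eta'$.

Each incoming reading therefore differs from the unperturbed average of the outgoing readings by at most
\[
5\alpha\mu+2\eta'\le\tfrac{\ep}{2}|\Delta|+3\eta' .
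\]
The first term is removed by shifting the probability in that average by at most $\ep/2$. This is allowed at a coin. It is also allowed at a crossing, where the unperturbed probability of changing wires is $\ep/2$.
\end{proof}

\subsubsection{Main theorem}

\begin{theorem}\label{thm:two}
There is an absolute constant $\sigma>0$ with the following property. For every large $n$ there are a two-counter reachability MDP of range $n$, with two control states and at most two actions per state, and a starting policy, such that Greedy PI takes $2^{\Omega(n^{1/3})}$ iterations on every local perturbation of radius $\sigma$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:realize} and \eqref{eq:time}, the readings under a lifted policy are within $2^{O(m)}\zeta$ of the exact wire values of some $\ep$-realization. Recall that $\gamma=2^{-O(m)}$ and that $N$ is polynomial in $m$ and $R$. Take $K$ to be a large constant multiple of $m$, and then $R$ a large constant multiple of $K$. For large $m$, \eqref{eq:eta} holds and this error is at most $\gamma/4$. The constant $\sigma$ depends only on $\ep$.

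Suppose $\pi\to\pi'$. Under the lift of $\pi$, at every choice, the reading of the wire selected by $\pi'$ exceeds the other outgoing reading by at least $\gamma/2$. The realization may depend on $\pi$, which is harmless because $\pi\to\pi'$ refers to all realizations. By Proposition~\ref{prop:segment}(b), one iteration of Greedy PI takes the lift of $\pi$ to the lift of $\pi'$.

Starting from the lift of $\pi_0$, Lemma~\ref{lem:count} gives at least $2^m$ iterations. Taking the largest $m$ for which the drawing fits gives $m=\Omega(n^{1/3})$.
\end{proof}

\section{Smoothed lower bounds with one counter}

The network of Section~\ref{sec:simple} has constant height. It is therefore a one-counter MDP, and it keeps counting as long as the noise creates no new transitions.

\begin{theorem}\label{thm:structured}
There are constants $w$ and $\ep>0$ such that, for every large $n$, some one-counter reachability MDP of range $n$, with $w$ control states and at most two actions per state, makes Greedy PI take $2^{\Omega(\sqrt n)}$ iterations under every structured perturbation of radius $\ep$.
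\end{theorem}

\begin{proof}
Use the unmagnified drawing, with two states at each grid point. The counter value is the column, numbered from $1$. The control state records the row and which of the two states is meant. Wires and merges are deterministic, and the two wires through a crossing use different states. A coin is a state with one random action, and a choice is a state with two deterministic actions. The two states of the terminal move to sinks with payoffs $1$ and $0$. Unused states decrease the counter.

A structured perturbation changes only the coins, so it yields an $\ep$-realization. Lemma~\ref{lem:count} gives $2^m$ iterations from $\pi_0$, with $n=O(m^2)$.
\end{proof}

Finally, we show that the linear bound is tight and does not extend to all rules. We use the basic graph of \cite{MC}, arranged in levels. Its robustness under structured perturbations was shown in \cite{CY}.

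\begin{theorem}\label{thm:simple}
For every $n$ there are a one-counter reachability MDP with $w=k=2$ and a starting policy such that, under every local perturbation of radius $1/10$, Greedy PI takes $n$ iterations and Simple PI takes $2^n-1$.
\end{theorem}

\begin{proof}
The sinks $(0,1)$ and $(0,2)$ pay $1$ and $0$. State $(i,1)$ chooses between $(i-1,1)$ and $(i-1,2)$. State $(i,2)$ moves to each of them with probability $1/2$. Order the states by level.

Let $\delta_i=V^\pi(i,1)-V^\pi(i,2)$. All neighbors of level $i$ have values between the two values of level $i-1$. So every appeal at level $i$ is within $|\delta_{i-1}|/10$ of the average of $V^\pi$ under the unperturbed action. By induction $\delta_i\ne0$. Moreover, $\delta_i<0$ exactly when $(i,1)$ selects the worse state of level $i-1$, which is exactly when $(i,1)$ is switchable.

Let $z_i=1$ if $(i,1)$ selects $(i-1,2)$, and $z_i=0$ otherwise. Let $y_i$ be the indicator of $\delta_i<0$. Then $y_0=0$ and $y_i=y_{i-1}\oplus z_i$. Start from $z=10\cdots0$, so that $y_1\cdots y_n=1\cdots1$.

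Greedy PI replaces each $z_i$ by $y_{i-1}$. The first $1$ in $z$ thus moves one place per iteration, for $n$ iterations. Simple PI flips the last $1$ of $y$ and all later bits, which subtracts one from the binary number $y_1\cdots y_n$.
\end{proof}

\section{Conclusion}

Whether noise makes Howard's algorithm fast depends on where the noise can create transitions. In a strip, filling in the zeros between neighbors lowers the number of iterations from $2^{\Omega(\sqrt n)}$ to $\Theta(n)$, and it does so without a short horizon. In the plane there is room to keep the parts of a counter apart, and local noise of small constant size does not help.

Several questions remain. Theorem~\ref{thm:upper} is polynomial in $\phi$ only for a fixed lower bound $\nu$ on the weights. Is it also polynomial in $1/\nu$ and $w$? For fixed $\nu$, is randomness needed at all to get a polynomial bound? The proof uses that all payoffs sit at one end of the strip. With running rewards, or with sinks at both ends, the stakes need not decay, and we do not know the answer. Finally, with two counters and fixed $\nu$ the horizon is $2^{O(n)}$, so Greedy PI takes $2^{O(n)}$ iterations by \cite{Scherrer}. The right exponent, between $n^{1/3}$ and $n$, is open.

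\begin{thebibliography}{99}

\bibitem{ACL} A.~Asadi, K.~Chatterjee, and R.~Luo. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.

\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35(4), 2006.

\bibitem{BG} E.~Bolthausen and I.~Goldsheid. Recurrence and transience of random walks in random environments on a strip. \emph{Comm. Math. Phys.}, 214, 2000.

\bibitem{BBEKW} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami, A.~Ku\v{c}era, and D.~Wojtczak. One-counter Markov decision processes. In \emph{SODA}, 2010.

\bibitem{CY} M.~Christ and M.~Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. In \emph{STOC}, 2023. arXiv:2212.00083.

\bibitem{Fearnley} J.~Fearnley. Exponential lower bounds for policy iteration. In \emph{ICALP}, 2010.

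\bibitem{Friedmann} O.~Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In \emph{LICS}, 2009.

\bibitem{FHZ} O.~Friedmann, T.~D. Hansen, and U.~Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In \emph{STOC}, 2011.

\bibitem{HMZ} T.~D. Hansen, P.~B. Miltersen, and U.~Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \emph{J. ACM}, 60(1), 2013.

\bibitem{Howard} R.~A. Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem{LS24} B.~Loff and M.~Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024.

\bibitem{LS26} B.~Loff and M.~Skomra. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.

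\bibitem{MC} M.~Melekopoglou and A.~Condon. On the complexity of the policy improvement algorithm for Markov decision processes. \emph{ORSA J. Comput.}, 6(2), 1994.

\bibitem{OC} C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.}, 65, 1993.

\bibitem{Scherrer} B.~Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. \emph{Math. Oper. Res.}, 41(3), 2016.

\bibitem{ST} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51(3), 2004.

\bibitem{Ye} Y.~Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.}, 36(4), 2011.

\bibitem{ZY} H.~Zhong and Y.~Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

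\end{thebibliography}

\end{document}
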